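\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thr}{Theorem}[section]
\newtheorem{lemma}[thr]{Lemma}
\newtheorem{coroll}[thr]{Corollary}
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Jd}{J_{\mathrm{D}}}
\newcommand{\gh}{\widehat{g}}

\title{Global Convergence of Stochastic Policy Gradients\\ by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Policy gradient} (PG) methods are often analyzed under \emph{weak gradient domination}. Montenegro, Mussi, Metelli, and Papini (2024) proved that, under this condition, the last iterate of PG with a constant step size is globally $\epsilon$-optimal, up to an additive bias, after $\widetilde{O}(\epsilon^{-3})$ samples. We prove their theorem, with its exact constant, by adding a single completed square to the standard ascent inequality. The resulting recursion is linear from the start. The same inequality removes the logarithmic factor and the dependence on the initialization. We also give a short deterministic proof for the case in which the assumptions hold on the whole Euclidean space, where they are known to be degenerate. The first proof makes no use of this degeneracy.
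\end{abstract}

\section{Introduction}
In \emph{reinforcement learning}, \emph{policy gradient} (PG) methods run stochastic gradient ascent on the expected return. They explore by perturbing either the actions, as in GPOMDP \citep{baxter}, or the policy parameters, as in PGPE \citep{sehnke}. \citet{mmmp} bound the loss of the deterministic policy that remains when the perturbation is removed after training. All their sample complexities come from one result, their Theorem~6.1, whose detailed form is their Theorem~F.1. For an $L$-smooth objective $J$ with $J^*-J\le\alpha\|\nabla J\|+\beta$, gradient estimates of variance $V/N$, and small $\epsilon$, it states that $K$ iterations with batch size $N$ and a suitable constant step size give $J^*-\E[J(\theta_K)]\le\epsilon+\beta$ as soon as
\begin{equation}\label{eq:target}
NK\ \ge\ \frac{16\alpha^4LV}{\epsilon^3}\log\frac{\Delta}{\epsilon},
\qquad\text{where }\Delta:=\max\{0,\,J^*-J(\theta_0)-\beta\}.
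\end{equation}

Their proof, like related analyses \citep{fatkhullin22,jiang}, \emph{squares} the domination inequality, so that it can be compared with the term $\|\nabla J\|^2$ gained by a gradient step. Most of the work stems from this choice. The quantity $J^*-J-\beta$ may be negative, so it must be truncated. The square must then be taken out of an expectation. Finally, a nonlinear recursion must be solved.

We leave the domination inequality as it is. For a step size $\zeta>0$ and any $\lambda\ge0$,
\begin{equation}\label{eq:square}
\frac{\zeta}{2}\|\nabla J(\theta)\|^2+\frac{\alpha^2\lambda^2}{2\zeta}
\ \ge\ \lambda\alpha\|\nabla J(\theta)\|
\ \ge\ \lambda\bigl(J^*-J(\theta)-\beta\bigr),
\end{equation}
where the first step is $(\zeta\|\nabla J(\theta)\|-\alpha\lambda)^2\ge0$. The right-hand side is linear in $J$ and its sign is irrelevant, so none of the three difficulties arises.

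\paragraph{Original Contributions.}
\begin{itemize}[noitemsep,leftmargin=*]
\item We derive the theorem of \citet{mmmp} from \eqref{eq:square}, with one step-size condition fewer and twice the contraction rate (Theorem~\ref{thr:main}).
\item By changing only $\lambda$, we remove the logarithm and $\Delta$ from \eqref{eq:target}, still with a constant step size (Theorem~\ref{thr:nolog}).
\item When the parameter space is all of $\R^d$, we give a second proof, which consists of minimizing one function (Theorem~\ref{thr:whole}). It replaces the variational principle and the gradient flow used in recent work on this case.
\end{itemize}
Section~\ref{sec:related} compares these arguments with the earlier ones. Appendix~\ref{apx:proofs} contains complete proofs, which rely on no cited result.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.} The norm $\|\cdot\|$ is Euclidean. The parameter space $\Theta\subseteq\R^d$ is convex, the objective $J$ is differentiable on an open set containing $\Theta$, and $J^*:=\sup_{\Theta}J$ is finite. We read $\log0$ as $-\infty$.

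\paragraph{Stochastic Gradient Ascent.} From a given $\theta_0\in\Theta$, the algorithm iterates
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k+\zeta\,\gh_k ,
\end{equation}
where $\zeta>0$ is the \emph{step size}. The vector $\gh_k$ is computed from $N$ samples, and its conditional mean given the past is $g_k:=\nabla J(\theta_k)$. The iterates are required to lie in $\Theta$. This is automatic for $\Theta=\R^d$, which is the setting of \citet[Appendix~F]{mmmp}.

\paragraph{Exploration.} Only Section~\ref{sec:deploy} uses the origin of $J$. Let $\Jd(\theta)$ be the expected return of a deterministic policy $\mu_\theta$ with actions in $\R^{d_{\mathrm A}}$, and let $\Jd^*:=\sup_\Theta\Jd$. In \emph{parameter-based} exploration, the objective is $J_{\mathrm P}(\theta):=\E[\Jd(\theta+\xi)]$, where $\E\|\xi\|^2\le d_{\mathrm P}\sigma^2$ and $d_{\mathrm P}:=d$. In \emph{action-based} exploration, it is $J_{\mathrm A}(\theta):=\E[\Jd(\theta;\underline\xi)]$. Here $\Jd(\theta;\underline\xi)$ is the expected return of playing $\mu_\theta(s_t)+\xi_t$ at each time $t$, for a fixed sequence $\underline\xi=(\xi_t)_t$, and $\E\|\xi_t\|^2\le d_{\mathrm A}\sigma^2$.

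\section{Global Convergence Analysis}\label{sec:conv}
We first recover \eqref{eq:target} (Section~\ref{sec:general}), then sharpen it (Section~\ref{sec:nolog}), and finally transfer both bounds to deterministic policies (Section~\ref{sec:deploy}).

\subsection{General Objectives}\label{sec:general}
The three assumptions are those of \citet[Section~6.1]{mmmp}.

\begin{ass}[Weak gradient domination]\label{ass:wgd}
For some $\alpha>0$ and $\beta\ge0$, every $\theta\in\Theta$ satisfies $J^*-J(\theta)\le\alpha\|\nabla J(\theta)\|+\beta$.
\end{ass}

\begin{ass}[Smoothness]\label{ass:smooth}
The gradient $\nabla J$ is $L$-Lipschitz on $\Theta$.
\end{ass}

\begin{ass}[Bounded variance]\label{ass:var}
Given the past, the conditional mean of $\|\gh_k-g_k\|^2$ is at most $V/N$.
\end{ass}

We take the upper bounds $L$ and $V$ to be positive, as the step size in the original theorem requires. We track the signed quantity
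\[
r_k:=J^*-\E[J(\theta_k)]-\beta .
\]

\begin{lemma}[Linear recursion]\label{lem:step}
Under Assumptions~\ref{ass:wgd}--\ref{ass:var}, if $\zeta\le1/L$, then for every $k\ge0$ and every $\lambda\ge0$:
\[
r_{k+1}\ \le\ (1-\lambda)\,r_k+\frac{\alpha^2\lambda^2}{2\zeta}+\frac{LV\zeta^2}{2N}.
\]
\end{lemma}

The algorithm does not depend on $\lambda$, so we may choose it freely. Making the last two terms equal gives the main theorem.

\begin{thr}[Last-iterate global convergence]\label{thr:main}
Under Assumptions~\ref{ass:wgd}--\ref{ass:var}, let
\begin{equation}\label{eq:zeta}
\zeta\le\min\Bigl\{\frac1L,\ \Bigl(\frac{\alpha^2N}{LV}\Bigr)^{1/3}\Bigr\},
\end{equation}
and set $\rho:=\alpha\sqrt{LV\zeta/N}$ and $\lambda:=\zeta\rho/\alpha^2$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{(Rate)} for every $K\ge0$,
\[
J^*-\E[J(\theta_K)]\ \le\ \beta+\rho+(1-\lambda)^K(\Delta-\rho);
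\]
\item \emph{(Sample complexity)} if $\zeta=\epsilon^2N/(4\alpha^2LV)$, with $\epsilon>0$ small enough for \eqref{eq:zeta} to hold, then $J^*-\E[J(\theta_K)]\le\epsilon+\beta$ for every $K\ge 0$ satisfying \eqref{eq:target}.
\end{enumerate}
\end{thr}

This contains both parts of Theorem~F.1 of \citet{mmmp}. In our notation, their rate is $\beta+\rho+(1-\lambda/2)^K\Delta$, and it requires $\zeta\le\alpha^2/\Delta$ in addition to \eqref{eq:zeta}. Thus ($i$) gives a smaller bound under fewer conditions. Part ($ii$) is their sample complexity, with their step size and their proviso that $\epsilon$ be small. It also justifies the factor $\log(\Delta/\epsilon)$ as they state it: their calculation reaches $\log(2\Delta/\epsilon)$, and the $2$ is dropped in its last display.

\subsection{Removing the Logarithm}\label{sec:nolog}
We can let $\lambda$ vary with $k$ while $\zeta$ stays fixed. The choice $\lambda=2/(k+2)$ equals $1$ at the first step, which erases the initial gap.

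\begin{thr}[Convergence uniformly in the initialization]\label{thr:nolog}
Under Assumptions~\ref{ass:wgd}--\ref{ass:var}:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{(Rate)} if $\zeta\le1/L$, then for every $K\ge1$,
\[
J^*-\E[J(\theta_K)]\ \le\ \beta+\frac{2\alpha^2}{\zeta(K+2)}+\frac{LV\zeta^2(K+2)}{6N};
\]
\item \emph{(Sample complexity)} for every $\epsilon>0$, we have $J^*-\E[J(\theta_K)]\le\epsilon+\beta$ whenever
\[
K\ge\frac{3\alpha^2L}{\epsilon},\qquad NK\ge\frac{9\alpha^4LV}{2\epsilon^3},\qquad\zeta=\frac{3\alpha^2}{\epsilon(K+2)}.
\]
\end{enumerate}
\end{thr}

For $\epsilon^2\le3\alpha^2V/(2N)$, the second condition in ($ii$) implies the first. In this range the factor $16\log(\Delta/\epsilon)$ of \eqref{eq:target} is replaced by $9/2$.

\subsection{Deterministic Deployment for PGPE and GPOMDP}\label{sec:deploy}
For completeness, we include the passage to $\Jd$. Its hypotheses and its argument are due to \citet[Section~5]{mmmp}.

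\begin{coroll}[Deterministic deployment]\label{cor:deploy}
Let $J=J_\dagger$ with $\dagger\in\{\mathrm P,\mathrm A\}$. If $\dagger=\mathrm P$, suppose that $\Jd$ is $C_{\mathrm P}$-Lipschitz on $\R^d$. If $\dagger=\mathrm A$, suppose that $|\Jd(\theta;\underline\xi)-\Jd(\theta)|\le\sum_tC_t\|\xi_t\|$ for all $\theta$ and $\underline\xi$, with $C_t\ge0$, and let $C_{\mathrm A}:=\sum_tC_t$. In the setting of Theorem~\ref{thr:main}(ii) or Theorem~\ref{thr:nolog}(ii):
\[
\Jd^*-\E[\Jd(\theta_K)]\ \le\ \epsilon+\beta+2C_\dagger\sqrt{d_\dagger}\,\sigma .
\]
\end{coroll}

Table~1 of \citet{mmmp} follows by inserting their estimates of $L$, $V$, and $C_\dagger$ for PGPE and GPOMDP. Those estimates are separate from the convergence theorem, and we do not revisit them.

\section{About Weak Gradient Domination on the Whole Space}\label{sec:whole}
Gradient domination is very restrictive when it is imposed at every point of $\R^d$. \citet[Theorem~2.1]{masiha} show that, for $\beta=0$, it forces a smooth objective to be constant. \citet[Theorem~3.5]{naskar} show that, if $J$ is bounded below, every parameter is already $\beta$-optimal. A cubic penalty gives this conclusion directly from the assumptions of the main theorem.

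\begin{thr}[Whole-space case]\label{thr:whole}
Under Assumptions~\ref{ass:wgd} and~\ref{ass:smooth} with $\Theta=\R^d$, every $\theta\in\R^d$ satisfies $J^*-J(\theta)\le\beta$.
\end{thr}

Taking $\theta=\theta_K$ gives a second proof of the theorem of \citet{mmmp} in their setting $\Theta=\R^d$. It holds for all $\epsilon$, $K$, $N$, and $\zeta$, so it also covers the wording of their Theorem~6.1, which omits the proviso on $\epsilon$. It shows as well that, in this setting, the guarantee certifies no progress over $\theta_0$.

For this reason, we regard Section~\ref{sec:conv} as the main argument. It uses Assumption~\ref{ass:wgd} only through $r_k\le\alpha\E\|g_k\|$, that is, \emph{on average along the iterates}, and it applies to problems with $\Delta>0$. For example, let $\Theta=[-1,1]$, $J(\theta)=-\theta^2/2$, and $\gh_k=-\theta_k+u_k$, where $u_k$ is the mean of $N$ fresh independent uniform signs. For $\zeta\le1$, the iterate $\theta_{k+1}=(1-\zeta)\theta_k+\zeta u_k$ stays in $\Theta$. The assumptions hold with $\alpha=1/2$, $\beta=0$, and $L=V=1$, and $\theta_0=1$ gives $\Delta=1/2$.

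\section{Related Works}\label{sec:related}
Table~\ref{tab:compare} lists the ingredients of the closest arguments that we know.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\linewidth}{@{}llX@{}}
\toprule
Argument & Case & Ingredients beyond the basic smoothness estimates\\
\midrule
\multicolumn{3}{@{}l}{\emph{Analyses of the iterates}}\\
\citet{mmmp} & $\beta\ge0$ & truncation, Jensen's inequality twice, a quadratic recursion, two comparison sequences, three inductive lemmas\\
\citet{jiang} & $\beta=0$ & H\"older's inequality, a nonlinear recursion, an auxiliary sequence, a Chung-type lemma\\
Theorem~\ref{thr:main} & $\beta\ge0$ & a completed square, a geometric sequence\\
\midrule
\multicolumn{3}{@{}l}{\emph{Arguments that need $\Theta=\R^d$}}\\
\citet{masiha} & $\beta=0$ & global existence of the gradient flow, finite-time blow-up\\
\citet{naskar} & $\beta\ge0$ & a lower bound on $J$, Ekeland's variational principle\\
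Theorem~\ref{thr:whole} & $\beta\ge0$ & the minimum of one coercive function\\
\bottomrule
\end{tabularx}
\caption{Comparison of proofs.}\label{tab:compare}
\end{table}

\paragraph{Convergence rates.} \citet{yuan} obtained $\widetilde O(\epsilon^{-3})$ for the best iterate of PG under weak gradient domination. For $\beta=0$ and decreasing step sizes, the last-iterate order $O(\epsilon^{-3})$ is due to \citet{fontaine} and \citet{fatkhullin22}. The order in Theorem~\ref{thr:nolog} is therefore not new; the theorem attains it with a constant step size, any $\beta\ge0$, and explicit constants free of $\theta_0$.

The closest analysis is that of \citet[Section~3]{jiang}, which has $\beta=0$ but allows more general exponents, noise, and step sizes. They derive the nonlinear recursion and then linearize it. For constant step sizes and our exponent, they obtain the rate $O((\log K/K)^{1/3})$. The idea of linearizing is thus already in their work. What changes here is the place where it is applied: \eqref{eq:square} is a tangent bound in the gradient norm, used before domination. A route through the nonlinear recursion, even when stripped down to the present case, must first establish that recursion by truncation and Jensen's inequality. Our proof omits that stage.

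\paragraph{Proof techniques.} The ascent inequality \eqref{eq:ascent} is standard \citep{ghadimi}. Bounding the progress of a gradient step through a free parameter appears in convex optimization \citep{nesterov}, and the weights $2/(k+2)$ come from the analysis of the Frank--Wolfe method \citep{jaggi}. \citet{fatkhullin23} also obtain linear recursions from weak gradient domination, for different algorithms that normalize the update.

\paragraph{Degeneracy.} The phenomenon in Section~\ref{sec:whole} is due to the works cited there. In fact, Theorem~\ref{thr:whole} can be deduced from \citet{naskar}, after combining Assumption~\ref{ass:wgd} with $\|\nabla J\|^2\le2L(J^*-J)$ to bound $J$ from below. We claim only the direct proof. Adding a penalty to force an extremum is a classical device in comparison principles for differential equations \citep{cil}.

\section{Conclusions}
The last-iterate guarantee of \citet{mmmp} follows from the ascent inequality and one completed square. The free parameter in the square gives their bound when it is constant, and a bound with no logarithm when it decreases. Since the proof needs domination only on average along the iterates, a natural next question is which policy classes satisfy that weaker condition with $\Delta>0$.

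\appendix
\section{Proofs}\label{apx:proofs}
Integrating $\nabla J$ along a segment and using Assumption~\ref{ass:smooth} gives, for $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:taylor}
J(\theta')\ \ge\ J(\theta)+\langle\nabla J(\theta),\theta'-\theta\rangle-\frac L2\|\theta'-\theta\|^2 .
\end{equation}
All expectations below are finite. Indeed, $\nabla J$ grows at most linearly, so under Assumption~\ref{ass:var} the update \eqref{eq:update} preserves square integrability, and $J$ lies between a quadratic and $J^*$.

\subsection{Proofs from Section~\ref{sec:general}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Conditioning on the past gives $\E\langle g_k,\gh_k\rangle=\E\|g_k\|^2$ and $\E\|\gh_k\|^2\le\E\|g_k\|^2+V/N$. Take expectations in \eqref{eq:taylor} with $\theta=\theta_k$ and $\theta'=\theta_{k+1}$. Since $L\zeta\le1$,
\begin{equation}\label{eq:ascent}
r_{k+1}\ \le\ r_k-\frac\zeta2\,\E\|g_k\|^2+\frac{LV\zeta^2}{2N}.
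\end{equation}
By $(\zeta\|g_k\|-\alpha\lambda)^2\ge0$ and Assumption~\ref{ass:wgd},
\[
\frac\zeta2\,\E\|g_k\|^2\ \ge\ \lambda\alpha\,\E\|g_k\|-\frac{\alpha^2\lambda^2}{2\zeta}\ \ge\ \lambda r_k-\frac{\alpha^2\lambda^2}{2\zeta}.
\]
Substituting into \eqref{eq:ascent} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
($i$) We have $\lambda^2=LV\zeta^3/(\alpha^2N)$, so $\lambda\le1$ by \eqref{eq:zeta}. For this $\lambda$, each of the last two terms in Lemma~\ref{lem:step} equals $\lambda\rho/2$. Hence
\[
r_{k+1}-\rho\ \le\ (1-\lambda)(r_k-\rho).
\]
Iterate, and use $r_0\le\Delta$.

($ii$) Here $\rho=\epsilon/2$ and $\lambda=\epsilon^3N/(8\alpha^4LV)$. If $\Delta\le\epsilon$, then ($i$) gives $r_K\le\epsilon$ for every $K$. Otherwise, \eqref{eq:target} says that $\lambda K\ge2\log(\Delta/\epsilon)$, so $(1-\lambda)^K\le\epsilon^2/\Delta^2$, and ($i$) gives
\[
r_K\ \le\ \frac\epsilon2+\frac{\epsilon^2}{\Delta^2}\Bigl(\Delta-\frac\epsilon2\Bigr)
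\ =\ \epsilon-\frac\epsilon2\Bigl(1-\frac\epsilon\Delta\Bigr)^2\ \le\ \epsilon. \qedhere
\]
\end{proof}

This completes the proof of the main theorem. The remaining proofs concern the additional results.

\subsection{Proofs from Sections~\ref{sec:nolog} and~\ref{sec:deploy}}

\begin{proof}[Proof of Theorem~\ref{thr:nolog}]
($i$) Apply Lemma~\ref{lem:step} with $\lambda=2/(k+2)$ and multiply by $(k+1)(k+2)$:
\[
(k+1)(k+2)\,r_{k+1}-k(k+1)\,r_k\ \le\ \frac{2\alpha^2}{\zeta}\cdot\frac{k+1}{k+2}+\frac{LV\zeta^2}{2N}(k+1)(k+2).
\]
Sum over $k=0,\dots,K-1$. The left-hand side telescopes to $K(K+1)r_K$. On the right, use $\frac{k+1}{k+2}\le\frac{K+1}{K+2}$ and $\sum_{k<K}(k+1)(k+2)=K(K+1)(K+2)/3$. Then divide by $K(K+1)$.

($ii$) The first condition gives $\zeta\le1/L$, so ($i$) applies. Together with the second condition, it yields
\[
r_K\ \le\ \frac{2\epsilon}{3}+\frac{3\alpha^4LV}{2\epsilon^2N(K+2)}\ \le\ \frac{2\epsilon}3+\frac\epsilon3 . \qedhere
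\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deploy}]
By the Cauchy--Schwarz inequality, each noise vector has mean norm at most $\sqrt{d_\dagger}\,\sigma$. Averaging the Lipschitz bound over the noise therefore gives $|J-\Jd|\le\delta:=C_\dagger\sqrt{d_\dagger}\,\sigma$ on $\Theta$. Hence
\[
\Jd^*-\E[\Jd(\theta_K)]\ \le\ J^*-\E[J(\theta_K)]+2\delta\ \le\ \epsilon+\beta+2\delta. \qedhere
\]
\end{proof}

\subsection{Proofs from Section~\ref{sec:whole}}

\begin{proof}[Proof of Theorem~\ref{thr:whole}]
Fix $\eta>0$. By \eqref{eq:taylor}, $J$ is bounded below by a quadratic. Thus $J+\eta\|\cdot\|^3$ tends to $+\infty$ at infinity and attains its minimum at some $y\in\R^d$. Its gradient vanishes there, so $\|\nabla J(y)\|=3\eta t^2$, where $t:=\|y\|$. By minimality and Assumption~\ref{ass:wgd} at $y$, every $\theta\in\R^d$ satisfies
\[
J(\theta)+\eta\|\theta\|^3\ \ge\ J(y)+\eta t^3\ \ge\ J^*-\beta+\eta\,(t^3-3\alpha t^2)\ \ge\ J^*-\beta-4\alpha^3\eta .
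\]
The last step uses $t^3-3\alpha t^2+4\alpha^3=(t-2\alpha)^2(t+\alpha)\ge0$. Let $\eta\to0$.
\end{proof}

\end{document}
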